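# A genus criterion for accelerating cyclic block descent by extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cyclic block descent, in finite dimension, for the sum of a fixed quadratic coupling and block separable convex functions. We ask when extrapolation between the sweeps, with scalar coefficients chosen in advance, gives the rate $O(1/k^2)$ for all choices of the separable terms. This happens if and only if an integer attached to the ordered blocks, their *genus*, is zero. If it is positive, the FISTA overrelaxation diverges on some strongly convex quadratic problems, whatever the step sizes. When the blocks are the edges of a connected graph, the genus is that of the surface defined by their order. An order of genus zero exists exactly when the graph is planar and is the union of two forests. We also give an image for which the overrelaxed three-block chain splitting of the 3D total variation does not converge.

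## 1 Introduction

This note concerns the problem

$$\min_{x=(x_i)_{i=1}^n}\mathcal E(x):=\sum_{i=1}^n f_i(x_i)+\frac12|Ax|^2,\qquad Ax=\sum_{i=1}^nA_ix_i.\tag{1}$$

The $f_i$ are proper convex lsc functions on finite-dimensional Euclidean spaces $\mathcal X_i$, and the $A_i$ are linear maps into another such space $\mathcal X$. A *sweep* $\hat x=T\bar x$ computes, for $i=1,\dots,n$,

$$\hat x_i=\arg\min_{x_i}\ f_i(x_i)+\frac12\Big|\sum_{j<i}A_j\hat x_j+A_ix_i+\sum_{j>i}A_j\bar x_j\Big|^2+\frac12|x_i-\bar x_i|_{B_i}^2.\tag{2}$$

Throughout, the $B_i$ are symmetric, with $B_i\ge0$ and $A_i^*A_i+B_i>0$. The choice $B_i=0$ gives exact minimization, and $B_i=I/\tau_i-A_i^*A_i$ gives a proximal gradient step of length $\tau_i$.

Chambolle and Pock [5] applied to (2) the FISTA overrelaxation [3],

$$x^{k+1}=T\big(x^k+\beta_k(x^k-x^{k-1})\big),\qquad \beta_k=\frac{k-1}{k+2},\quad x^{-1}=x^0.\tag{3}$$

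They proved the rate $O(1/k^2)$ for two blocks, and more generally for pairwise interactions, $|Ax|^2=\sum_{i<j}|A_{i,j}x_i+A_{j,i}x_j|^2$. In other cases their proof is stopped by antisymmetric terms. It is natural to ask *exactly which ordered families $(A_1,\dots,A_n)$ can be accelerated.*

To make this precise, call *extrapolation method* a scheme in which the input of each sweep, and the final answer, are affine combinations of $x^0$ and of the outputs of earlier sweeps. The coefficients are scalars, which may depend on $A$, $B$ and the number of sweeps, but not on the $f_i$ or $x^0$. The sweep is *accelerable* if some such method has error at most $c\,|x^0-x^*|^2/k^2$ after $k\ge k_0$ sweeps, for all $f_i$, all $x^0$ and all minimizers $x^*$. Here $c$ and $k_0$ depend only on $A$ and $B$.

The answer is given by the skew form

$$\Omega(x,y)=\sum_{i<j}\big(\langle A_ix_i,A_jy_j\rangle-\langle A_jx_j,A_iy_i\rangle\big),\qquad x,y\in\ker A.\tag{4}$$

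The vectors $(A_ix_i,A_iy_i)$ are the sides of a closed polygon in $\mathcal X\times\mathcal X$, and $\Omega(x,y)$ is twice its symplectic area. We call *genus* the integer $g=\frac12\operatorname{rank}\Omega$. Our main result (Theorem 1) is that, for every $B$, the sweep is accelerable if and only if $g=0$. In that case (3) itself works for small enough steps, and a two-level extrapolation works for all steps.

The name comes from graphs. For dual descent on the edges of a connected graph, the order of the edges defines a surface, and $g$ is its genus (Theorem 2). Consider a pixel grid of size at least $3\times3$, scanned row by row. Updating at each pixel the edge below and then the edge to the right gives an accelerable sweep. Exchanging these two updates gives one which is not.

Sufficient conditions close to those of [5] appear in two other works. Chambolle, Tan and Vaiter [6] treat two blocks with several inner steps, and Sun, Toh and Yang [18] handle additional quadratic blocks by a symmetric sweep. For linear systems, the role of a real spectrum in accelerating Gauss–Seidel iterations is classical [20], and complex eigenvalues are discussed in [4, 9]. On the negative side, Kamri, Glineur, Hendrickx and Necoara [12] give numerical evidence that a cyclic version of accelerated coordinate descent loses its rate. We know of no earlier necessary and sufficient condition on the coupling.

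Randomized schemes [8], and cyclic schemes which extrapolate the gradients inside a sweep [13], are accelerated for general couplings. They are not extrapolation methods in our sense, and our negative results do not concern them. Nor do we claim that the constants obtained for $g=0$ are competitive.

Section 2 determines when a sweep satisfies the descent rule behind FISTA. Section 3 proves the criterion and gives a formula for $g$. Section 4 treats graphs, and then the three-block scheme for the 3D total variation, whose convergence was observed in practice but left unproved in [5].

## 2 The descent rule for a sweep and its consequences

### 2.1 The descent rule

Write $Q=A^*A=D+U+U^*$, where $D$ is block diagonal and $U_{ij}=A_i^*A_j$ for $i<j$. Let $B=\operatorname{diag}(B_i)$ and

$$N=B-U,\qquad W=D+2B>0,\qquad J=U-U^*.$$

Then $N=\frac12(W-Q-J)$ and $\Omega(x,y)=\langle x,Jy\rangle$. With $h=\bar x-\hat x$, the optimality conditions of (2) read

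$$\hat x=T\bar x\iff Nh\in\partial\mathcal E(\hat x).\tag{5}$$

Since $\mathcal E-\frac12|A\cdot|^2$ is convex, we get for all $x$

$$\mathcal E(x)\ge\mathcal E(\hat x)+\langle Nh,x-\hat x\rangle+\frac12|A(x-\hat x)|^2,\tag{6}$$

with equality when the $f_i$ are linear. As $Q+N+N^*=W$, this is the same as

$$\mathcal E(x)\ge\mathcal E(\hat x)+\frac12|x-\hat x|_W^2-\langle N(x-\bar x),x-\hat x\rangle.\tag{7}$$

In particular,

$$\mathcal E(\bar x)\ge\mathcal E(\hat x)+\frac12|h|_W^2.\tag{8}$$

The proofs in [5] rest on a descent rule of the form

$$\mathcal E(x)+\frac12|x-\bar x|_M^2\ge\mathcal E(\hat x)+\frac12|x-\hat x|_M^2\qquad\text{for all }x,\bar x,\tag{9}$$

with $M\ge0$ symmetric. By (5), any pair $(\bar x,\hat x)$ occurs for suitable linear $f_i$, and then (7) is an equality. Hence (9) holds for all $f_i$ if and only if

$$\begin{pmatrix}W-M&-N\\-N^*&M\end{pmatrix}\ge0.$$

A theorem of Ando [1] states that a matrix $K$ has numerical radius at most $1$ if and only if $\begin{pmatrix}I+Z&K\\K^*&I-Z\end{pmatrix}\ge0$ for some Hermitian $Z$. For real $K$, one can replace $Z$ by its real part. Take $K=-2W^{-1/2}NW^{-1/2}$ and $M=\frac12W^{1/2}(I-Z)W^{1/2}$. The condition on the numerical radius becomes $W-zN-\bar zN^*\ge0$ for $|z|=1$, and we obtain:

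**Proposition 1.** *There is an $M$ such that (9) holds for all $f_i$ if and only if*

$$D+zU+\bar zU^*+|1-z|^2B\ge0\qquad\text{for all }z\in\mathbb C,\ |z|=1.\tag{10}$$

For pairwise interactions, the Hermitian form of $D+zU+\bar zU^*$ is $\sum_{i<j}|A_{i,j}x_i+zA_{j,i}x_j|^2$. This recovers the cases of [5]. Taking $z=-1$ also shows that such interactions satisfy $Q\le2D$.

### 2.2 Acceleration

We need the usual argument of [3] for a rule with two outputs, in the spirit of [6, 15]. Suppose that a procedure maps each $y$ to points $\hat y,\tilde y$ such that

$$\mathcal E(x)+\frac12|x-y|_M^2\ge\mathcal E(\hat y)+\frac12|x-\tilde y|_M^2\qquad\text{for all }x.\tag{11}$$

Let $t_k=(k+2)/2$, $v^0=x^0$, and

$$y^k=\Big(1-\frac1{t_k}\Big)x^k+\frac{v^k}{t_k},\qquad x^{k+1}=\hat y^k,\qquad v^{k+1}=v^k+t_k(\tilde y^k-y^k).\tag{12}$$

Set $\Delta_k=\mathcal E(x^k)-\mathcal E(x^*)$ and choose $x=(1-1/t_k)x^k+x^*/t_k$ in (11). By convexity,

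$$t_k^2\Delta_{k+1}+\frac12|x^*-v^{k+1}|_M^2\le(t_k^2-t_k)\Delta_k+\frac12|x^*-v^k|_M^2,$$

where the term in $\Delta_k$ is absent for $k=0$. Since $t_k^2-t_k\le t_{k-1}^2$, it follows that

$$\mathcal E(x^k)-\mathcal E(x^*)\le\frac{2|x^0-x^*|_M^2}{(k+1)^2},\qquad k\ge1.\tag{13}$$

When $\hat y=\tilde y=Ty$, the rule (11) is (9) and the scheme (12) is (3).

## 3 The genus of a coupling

Let $P$ be the orthogonal projection onto $\ker A$, so that $2g=\operatorname{rank}PJP$.

### 3.1 The case $g=0$, with small steps

Assume $PJP=0$ and let $C=\frac12(A^*)^+J(I+P)$, where $+$ denotes the pseudo-inverse. Then

$$A^*C-C^*A=\tfrac12(I-P)J(I+P)+\tfrac12(I+P)J(I-P)=J.$$

Since $N-N^*=-J$, the operator $M=N+A^*C$ is symmetric. We substitute $N=M-A^*C$ in (6) and use $\frac12|p|^2-\langle Ch,p\rangle\ge-\frac12|Ch|^2$, to find

$$\mathcal E(x)\ge\mathcal E(\hat x)+\langle Mh,x-\hat x\rangle-\frac12|Ch|^2.\tag{14}$$

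If $M\ge C^*C$, this implies (9). Now $M=B-U+A^*C$, and $C$ does not depend on $B$. We deduce:

**Proposition 2.** *If $g=0$ and $B\ge\|C^*C+U-A^*C\|\,I$, the scheme (3) satisfies (13) for all $f_i$.*

### 3.2 The case $g=0$, with arbitrary steps

For general $B$, and in particular for exact minimization, (10) may fail. We will instead build a procedure satisfying (11) from a fixed number of sweeps.

For $x\in\ker A$ one has $\langle Mx,x\rangle=\frac12|x|_W^2$. Replacing $C$ by $C+sA$ replaces $M$ by $M+sQ$ and preserves (14). Taking $s$ large, we may therefore assume $M>0$. Fix $c>0$ with $C^*C\le cM$ and $C^*C\le cW$, and let $\kappa=1/(c+1)$. Given $y$, define

$$z^0=y,\qquad z^{j+1}=T\big((1-\kappa)z^j+\kappa y\big).\tag{15}$$

We first show that this loop converges at a linear rate independent of the $f_i$. The symmetric part of $Q+\kappa N$ is $(1-\frac\kappa2)Q+\frac\kappa2W>0$. Hence, by strong monotonicity, there is a point $z^\dagger$ with $\kappa N(y-z^\dagger)\in\partial\mathcal E(z^\dagger)$. The function

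$$\mathcal F(w)=\mathcal E(z^\dagger+w)-\mathcal E(z^\dagger)-\kappa\langle N(y-z^\dagger),w\rangle$$

is nonnegative, vanishes at $0$, and has the form (1) with the same $A$. By (5), the errors $w^j=z^j-z^\dagger$ satisfy $w^{j+1}=T_{\mathcal F}((1-\kappa)w^j)$, where $T_{\mathcal F}$ is the sweep for $\mathcal F$.

Let $\hat w=T_{\mathcal F}\bar w$. Applying (14) at the point $0$, and then (8), gives

$$\frac12|\hat w|_M^2\le\frac12|\bar w|_M^2+\frac12|C(\bar w-\hat w)|^2\le\frac12|\bar w|_M^2+c\big(\mathcal F(\bar w)-\mathcal F(\hat w)\big).$$

Thus $T_{\mathcal F}$ does not increase $\mathcal L=c\mathcal F+\frac12|\cdot|_M^2$. As $\mathcal L$ is convex and $\mathcal L(0)=0$, we get $\mathcal L(w^{j+1})\le(1-\kappa)\mathcal L(w^j)$.

The value $\mathcal L(w^0)$ may be infinite. However, (7) at the point $0$ gives

$$\mathcal F(\hat w)+\frac14|\hat w|_W^2\le|W^{-1/2}N\bar w|^2,$$

so that $\mathcal L(w^1)\le c_1|w^0|_M^2$ with $c_1$ depending only on $A$ and $B$. There is therefore an integer $m$, depending only on $A$ and $B$, such that

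$$|w^{m-1}|_M\le\frac\kappa3|w^0|_M,\qquad|w^m|_M\le\frac\kappa3|w^0|_M.$$

Let $r=y-z^m=w^0-w^m$, so that $|r|_M\ge\frac23|w^0|_M$. The difference between the input and the output of the last sweep is

$$h=\kappa r+(1-\kappa)(w^{m-1}-w^m).$$

Hence $|h-\kappa r|_M\le\kappa|r|_M$, and squaring gives $|h|_M^2\le2\kappa\langle Mh,r\rangle$. By the choice of $\kappa$,

$$\langle Mh,r\rangle-\frac12|Ch|^2\ge\frac{c+1}2|h|_M^2-\frac c2|h|_M^2=\frac12|h|_M^2.$$

Inserting this in (14), written for the last sweep, we find

$$\mathcal E(x)\ge\mathcal E(z^m)+\langle Mh,x-y\rangle+\frac12|h|_M^2.$$

This is (11) with

$$\hat y=z^m,\qquad\tilde y=y-h=z^m+(1-\kappa)(y-z^{m-1}).\tag{16}$$

All these points are affine combinations with fixed coefficients, so we have shown:

**Proposition 3.** *If $g=0$, then for every $B$ the scheme (12), (15), (16) is an extrapolation method. It uses $m$ sweeps per iteration and satisfies (13) for all $f_i$.*

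### 3.3 The case $g>0$

After the change of variables $x_i\mapsto W_i^{1/2}x_i$, which preserves $g$, we may assume $W=I$. Take $f_i(x_i)=\frac\varepsilon2|x_i|^2$, so that $x^*=0$. By (5), the sweep is the linear map

$$T_\varepsilon=I-(\varepsilon I+Q+N)^{-1}(\varepsilon I+Q),\qquad Q+N=\tfrac12(I+Q-J).$$

The number $1-\varepsilon\mu$ is an eigenvalue of $T_\varepsilon$ if and only if

$$\det\big(\varepsilon I+Q-\varepsilon\mu(\varepsilon I+Q+N)\big)=0.$$

Use a basis adapted to $\ker A\oplus(\ker A)^\perp$, and divide the rows of the first group by $\varepsilon$. The determinant becomes a polynomial in $(\varepsilon,\mu)$. At $\varepsilon=0$ it is a nonzero multiple of $\det(I-\frac\mu2(I-J_0))$, where $J_0$ is the restriction of $PJP$ to $\ker A$.

Since $J_0$ is skew and nonzero, it has an eigenvalue $i\omega$ with $\omega>0$. Following the corresponding root, we obtain eigenvalues

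$$\lambda(\varepsilon)=1-\varepsilon\mu(\varepsilon),\qquad\mu(0)=\frac2{1-i\omega},\tag{17}$$

with $\mu$ continuous on some interval $[0,\varepsilon_0]$. The argument $\phi$ of $\mu(0)$ lies in $(0,\pi/2)$.

We first examine (3), allowing any $\beta_k\ge0$ $(k\ge1)$ with $\beta_k\to1$. Let $\ell$ be a left eigenvector for a non-real eigenvalue $\lambda$. Then $\zeta_k=\ell(x^k)$ satisfies

$$\zeta_1=\lambda\zeta_0,\qquad\zeta_{k+1}=\lambda\big((1+\beta_k)\zeta_k-\beta_k\zeta_{k-1}\big).\tag{18}$$

Assume $\zeta_0\ne0$, and write $\lambda=\sigma^2$ with $\operatorname{Im}\sigma>0$. The ratios $r_k=\zeta_k/(\sigma\zeta_{k-1})$ obey $r_1=\sigma$ and $r_{k+1}=(1+\beta_k)\sigma-\beta_k/r_k$. By induction they are well defined and $\operatorname{Im}r_k\ge\operatorname{Im}\sigma$.

The limiting equation $r+1/r=2\sigma$ has one root in the upper half-plane, of modulus greater than $1$, and the other root is its inverse. Poincaré's theorem states that, for a linear recurrence whose coefficients converge and whose limiting characteristic roots have distinct moduli, the ratio of consecutive terms of a nonvanishing solution tends to one of these roots. Here the limit must be the root in the upper half-plane. Therefore

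$$\zeta_k/\zeta_{k-1}\to\rho(\lambda),\quad\text{the one of }\lambda\pm\sqrt{\lambda(\lambda-1)}\text{ with larger modulus.}\tag{19}$$

For the eigenvalue (17), these two numbers are $1\pm\sqrt{-\varepsilon\mu(0)}+o(\sqrt\varepsilon)$. As $\mu(0)$ is not real, $|\rho(\lambda(\varepsilon))|>1$ for small $\varepsilon>0$. The iterates then diverge geometrically unless $\ell(x^0)=0$.

We now turn to an arbitrary extrapolation method. After $k$ sweeps it returns $p(T_\varepsilon)x^0$, where $p$ is a real polynomial of degree at most $k$ with $p(1)=1$. Suppose that its error is at most $\eta|x^0|^2$ for all $x^0$ and all $\varepsilon\in(0,\varepsilon_0]$. Since $\mathcal E\ge\frac\varepsilon2|\cdot|^2$, this gives $\varepsilon|p(\lambda(\varepsilon))|^2\le2\eta$.

Let $\Gamma$ be the union of the arc $\{\varepsilon\mu(\varepsilon):0\le\varepsilon\le\varepsilon_0\}$ and its conjugate. The polynomial $q(w)=w\,p(1-w)^2$ satisfies

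$$\deg q\le2k+1,\qquad q'(0)=1,\qquad\max_\Gamma|q|\le2\eta\max|\mu|.$$

We conclude with the classical argument for Markov's inequality at a corner; see [16] for the potential theory. Reduce $\varepsilon_0$ so that $\arg\mu\in[\phi/2,\pi/2]$, and let $r_0=\varepsilon_0|\mu(\varepsilon_0)|$. In the disc $|w|<r_0$, the set $\Gamma$ separates the sector $|\arg w|<\phi/2$ from the left half-disc. Each component of the disc minus $\Gamma$ therefore lies in a sector of opening $2\pi-\phi$.

Fix $\gamma\in(2-\phi/\pi,2)$. On such a sector, with bisector $\theta_0$, the harmonic function $|w|^{1/\gamma}\cos((\arg w-\theta_0)/\gamma)$ is comparable to $|w|^{1/\gamma}$. Let $\mathcal G$ be the Green function of the continuum $\Gamma$ with pole at infinity, which is continuous and vanishes on $\Gamma$. The maximum principle gives $\mathcal G(w)\le c_2|w|^{1/\gamma}$ in the disc.

By the Bernstein–Walsh inequality, $|q|\le e^{(2k+1)\mathcal G}\max_\Gamma|q|$. Cauchy's estimate on the circle $|w|=r_0k^{-\gamma}$ then yields $1\le c_3k^\gamma\eta$, with $c_3$ independent of $k$ and $p$. Together with Propositions 2 and 3, this proves our main result.

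**Theorem 1.** *For every choice of $B$, the sweep (2) is accelerable if and only if $g=0$. If $g>0$, then for every $B$:*

1. *there are strongly convex quadratic $f_i$ for which (3) diverges geometrically from every $x^0$ outside a proper subspace, and the same holds for any $\beta_k\ge0$ with $\beta_k\to1$;*
2. *there are $\gamma<2$ and $c>0$ such that, for each $k\ge1$, every extrapolation method has error at least $c\,k^{-\gamma}|x^0-x^*|^2$ after $k$ sweeps, for some strongly convex quadratic $f_i$ and some $x^0\ne x^*$.*

### 3.4 A formula for the genus

Let $\Pi_i$ be the orthogonal projection onto the range of $A_i$, let $S_i=I-2\Pi_i$, and let $R=S_n\cdots S_1$. The form $\Omega$ depends only on the vectors $A_ix_i$. To compute its rank, we may thus assume that each $A_i$ is the inclusion of a subspace. We may also assume that $A$ is onto, since $R$ is the identity on the orthogonal complement of its range.

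Then $L=\frac12I+U^*$ is invertible, $Q=L+L^*$, and $Jy=-2Ly$ for $y\in\ker A$. So $y\in\ker A$ lies in the kernel of $\Omega$ if and only if $Ly=A^*u$ for some $u$, which is then unique. For any $u$, forward substitution in $Ly=A^*u$ gives

$$y_i=2\Pi_i\Big(u-\sum_{j<i}y_j\Big),\qquad\text{hence}\qquad u-\sum_{j\le i}y_j=S_i\cdots S_1u.$$

In particular $Ay=u-Ru$. The kernel of $\Omega$ is therefore isomorphic to $\ker(I-R)$, and has dimension $\operatorname{rank}A-\operatorname{rank}(I-R)$. Subtracting this from $\dim\ker A=\sum_i\operatorname{rank}A_i-\operatorname{rank}A$, we obtain:

**Proposition 4.** *One has*

$$2g=\sum_{i=1}^n\operatorname{rank}A_i+\operatorname{rank}(I-R)-2\operatorname{rank}A.\tag{20}$$

The identity $I-R=AL^{-1}A^*$ is known from the theory of Coxeter elements [10]. That the right-hand side of (20) is nonnegative is a case of Scott's inequality [17].

**Remark 1.** Deleting blocks restricts $\Omega$ to a subspace, so it cannot increase $g$. If $g=0$, it follows from (20) that every subfamily satisfies

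$$\sum_{i\in F}\operatorname{rank}A_i\le2\dim\sum_{i\in F}\operatorname{ran}A_i.\tag{21}$$

For scalar blocks with $A_i\ne0$, Edmonds' theorem [7] says that (21) holds exactly when the columns of $A$ can be split into two linearly independent families. Such a splitting is thus necessary for acceleration, in any order. Condition (21) also excludes Dykstra's coupling $A_i=I$ for $n\ge3$.

## 4 Application: splitting strategies on graphs

### 4.1 Edge-based splitting

Let $G$ be a connected graph without loops, with vertex set $V$ and edges $e_i=(v_i,w_i)$, $i=1,\dots,n$. For proper convex lsc functions $\varphi_i$, consider

$$\min_{u\in\mathbb R^V}\sum_{i=1}^n\varphi_i(u_{v_i}-u_{w_i})+\frac12|u-u^0|^2.$$

Its dual is (1), with

$$A_ix_i=x_i(\delta_{v_i}-\delta_{w_i}),\qquad f_i(x_i)=\varphi_i^*(x_i)-(u^0_{v_i}-u^0_{w_i})x_i,$$

and all $f_i$ arise in this way. The reflection $S_i$ exchanges the values at the two ends of $e_i$. Hence $R$ is a permutation matrix. If the permutation has $\nu$ cycles, (20) becomes

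$$2-2g=|V|-n+\nu.\tag{22}$$

This is Euler's formula, by a standard correspondence [2, 11] which we recall. Arrange the edges around each vertex in increasing cyclic order. This embeds $G$ in a closed orientable surface, whose faces are traced by leaving each vertex along the edge that follows the edge of arrival.

Along a face the index increases, except when one passes from the last edge of a vertex to its first. Each face contains at least one such passage, and each vertex has exactly one. From the passage at $v$ to the next one, the walk follows the images of $v$ under the successive transpositions $e_1,\dots,e_n$. The faces therefore correspond to the cycles of the permutation, and by (22) the surface has genus $g$.

If $g=0$, then $G$ is planar. By Remark 1 it is also the union of two forests, since the independent families of columns are the forests.

Conversely, let $G$ be a plane graph which is the union of two forests. We look for an order which induces the given embedding. As in [2], consider the medial digraph. Its nodes are the edges of $G$, and at each $v\in V$ an arc joins every edge to its clockwise successor. This digraph is planar, each node has two incoming and two outgoing arcs, and the arcs are partitioned into directed cycles $C_v$, $v\in V$.

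We claim that it has no more than $|V|$ arc-disjoint directed cycles. Any such family extends to a partition of all the arcs into cycles, because the remaining digraph is balanced. At a node $e=(v,w)$, the partition joins incoming to outgoing arcs in one of two ways. Either the cycles keep turning around $v$ and around $w$, or they cross from one end of $e$ to the other.

Let $F$ be the set of edges of the second kind. The cycles are then the face boundaries of the components of the plane graph $(V,F)$, an isolated vertex counting for one. A component with $a$ vertices and $b$ edges has $b-a+2$ faces, and $b\le2(a-1)$ because it is covered by two forests. It thus contributes at most $a$ cycles, which proves the claim.

By the Lucchesi–Younger theorem [14], in a planar digraph the largest number of arc-disjoint directed cycles equals the smallest number of arcs whose removal leaves no directed cycle. We can therefore make the medial digraph acyclic by removing $|V|$ arcs, necessarily one from each $C_v$. Number the edges of $G$ in a topological order of what remains. The indices then increase clockwise around each vertex, starting from the removed arc, so the order induces the given embedding. With Theorem 1 we have proved:

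**Theorem 2.** *On a connected graph without loops, and for every $B$, the edge-by-edge sweep is accelerable if and only if the order of the edges induces a planar embedding. Such an order exists if and only if the graph is planar and is the union of two forests.*

**Remark 2.** Scan a pixel grid row by row, from the top left. If each pixel updates the edge below and then the edge to its right, the order around every pixel is north, west, south, east, and $g=0$. The interactions are not pairwise once there is an interior pixel, since then $\|Q\|\ge5$ while $2D=4I$.

With the two updates exchanged, the order is north, west, east, south. A $3\times3$ subgrid is a subdivided wheel, and in a planar embedding its spokes must follow the order of the rim. Hence $g>0$. By (21), no order is accelerable on a cubic grid of side at least $3$.

### 4.2 Chain-based splitting in three dimensions

Let $\mathrm{TV}_i(u)$ be the sum of the absolute differences of $u$ along the $i$-th direction of a 3D grid. To minimize $\sum_{i=1}^3\mathrm{TV}_i(u)+\frac12|u-u^0|^2$, one can apply (3) to the exact sweep

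$$\hat x_i=\operatorname{Proj}_{K_i}\Big(u^0-\sum_{j<i}\hat x_j-\sum_{j>i}\bar x_j\Big),\qquad K_i=\partial\mathrm{TV}_i(0),\tag{23}$$

and set $u^k=u^0-\sum_ix_i^k$ for $k\ge1$. The genus is positive, but the counterexamples of Theorem 1 are quadratic. We show that the total variation itself can fail.

On the grid $\{0,\dots,9\}^3$, let $Y$ consist of the origin $o$ and the three rays of nine points along the axes. Let $u^0$ equal $100$ at $o$, $102$ on the rays, and $0$ elsewhere. Start from $x^0=0$.

Elements of $K_i$ are divergences of flows bounded by $1$ along the chains, so $|x_i^k|_\infty\le2$ and the extrapolated points are bounded by $6$. The solution of each one-dimensional problem thus differs from $u^0$ by at most $14$. It jumps across every edge leaving $Y$, so the flow on these edges is saturated. This means that $x_i^k=1$ on the two rays $j\ne i$, for all $k\ge1$.

As $\beta_1=0$, from the second sweep on the problem on ray $i$ has data $100$ on the ray and $100-s$ at $o$. Here $s$ is the sum of the current values at $o$ of the other two blocks. Writing $\xi_i=x_i(o)$, and $[\,\cdot\,]$ for the projection onto $[-1,1]$, its solution gives

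$$\xi_i^{k+1}=\Big[-\frac9{10}\Big(\sum_{j<i}\xi_j^{k+1}+\sum_{j>i}\bar\xi_j^k\Big)\Big],\qquad\bar\xi^k=\xi^k+\beta_k(\xi^k-\xi^{k-1}),\tag{24}$$

and $u^k=100+\xi_i^k/9$ on ray $i$. The first sweep, computed in the same way, gives $\xi^1=(-1,0,\frac9{10})$.

A dual solution is a fixed point of (23), so it gives a fixed point of (24). But (24) is coordinate descent for a positive definite quadratic form on $[-1,1]^3$, whose only fixed point is $0$. Thus, if $u^k$ converges to the minimizer, then $\xi^k\to0$.

Assume that this is the case. For large $k$ the projections are inactive, and $\psi=(\xi_2,\xi_3)$ satisfies

$$\psi^{k+1}=\begin{pmatrix}0.81&-0.09\\0.081&0.891\end{pmatrix}\bar\psi^k.$$

This matrix has an eigenvalue $\lambda=\sigma^2\approx0.8505+0.0752\,i$, with $|\lambda|<1$. On the other hand $\rho(\lambda)\approx0.921+0.446\,i$, so that $|\rho(\lambda)|>1.02$. It remains to exclude that the projections have placed the iterates exactly on a decaying solution.

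Let $\ell$ be a left eigenvector with algebraic entries. Since $\psi^k$ is rational, the numbers $y_k=\sigma^{-k}\ell(\psi^k)$ are algebraic. For large $k$ they satisfy

$$(k+2)y_{k+1}=(2k+1)\sigma y_k-(k-1)y_{k-1}.\tag{25}$$

This is the recurrence of the Gegenbauer polynomials $\Phi_k=C^{3/2}_{k-1}/C^{3/2}_{k-1}(1)$, which are orthogonal for the weight $1-s^2$ and bounded by $1$ on $[-1,1]$ (see [19]). By orthogonality, a second solution for $k\ge2$ is the bounded sequence

$$q_k=\int_{-1}^1\frac{(1-s^2)\Phi_k(s)}{\sigma-s}\,ds=\Theta\,\Phi_k(\sigma)-\Psi_k(\sigma),\qquad\Theta=2\sigma+(1-\sigma^2)\log\frac{\sigma+1}{\sigma-1}.$$

The $\Psi_k$ are polynomials with rational coefficients, with $\Psi_1=0$ and $\Psi_2=4/3$. As (25) can be solved backwards for $k\ge2$, the sequences $\Phi_k(\sigma)$ and $\Psi_k(\sigma)$ form a basis of its solutions on any tail.

By (19), $|\sigma^k\Phi_k(\sigma)|\to\infty$, whereas $\sigma^kq_k\to0$ and $\sigma^ky_k\to0$. Hence $y_k=\alpha q_k$ for large $k$ and some constant $\alpha$. The coordinates $\alpha\Theta$ and $-\alpha$ of $y$ in the above basis are algebraic. But $\Theta$ is transcendental, because a nonzero logarithm of an algebraic number is transcendental (Hermite–Lindemann). So $\alpha=0$, and the real vector $\psi^k$ vanishes for large $k$.

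Finally, reading (24) for $i=3,2,1$ shows that $\psi^{k+1}=0$ implies $\bar\psi^k=0$. If also $\psi^k=0$ and $k\ge2$, then $\psi^{k-1}=0$. Going backwards we reach $\psi^1=0$, which is false. We conclude:

**Proposition 5.** *For the above $10\times10\times10$ image, the three-block scheme (3), (23) started from $x^0=0$ produces a sequence $u^k$ which does not converge to the minimizer.*
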